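# A Tight Complexity Result on Following the Central Path of the Markov Decision Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many iterations the Mizuno–Todd–Ye predictor-corrector algorithm needs, in the worst case, to reduce the duality gap of a discounted Markov decision problem (MDP) by a factor $\epsilon$. For $n$ states, two actions per state, a discount factor $\frac12\le\theta<1$, and $1\le\log\frac1\epsilon\le n$, the answer is
$$\Theta\left(\sqrt{\,n\,\log\tfrac1\epsilon\cdot\min\left\{\log\tfrac1\epsilon,\ \log\tfrac1{1-\theta}\right\}}\right),$$
with absolute constants. In this range and at a fixed discount, the accuracy therefore enters only through $\sqrt{\log(1/\epsilon)}$. For $\theta\ge1-\epsilon$, on the other hand, the classical bound $O(\sqrt n\log\frac1\epsilon)$ of linear programming is attained up to a constant factor.

Once $\log\frac1\epsilon$ exceeds a constant, the lower bound extends to every feasible method that moves along polynomial arcs of bounded degree and keeps all complementarity products within a constant factor of their mean.

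## 1 Introduction

An upper bound on the work of an algorithm does not tell us whether the algorithm ever does that much work. For interior-point methods the doubt is a serious one, since the observed iteration counts lie far below the proved ones. To settle it in a given setting, one has to specify:

- the problems that may be posed,
- the steps that the method may take, and
- the accuracy at which it may stop.

Our problems are linear programs (LP) with $n$ equations and $m$ variables,
$$\text{Primal: minimize } c^Tx\ \text{ subject to } Ax=b,\ x\ge0,$$
$$\text{Dual: maximize } b^Ty\ \text{ subject to } s=c-A^Ty\ge0 .$$
A feasible point $(x,y,s)$ has the normalized gap $\mu=x^Ts/m$. We stop when $\mu$ has been reduced by a factor $\epsilon$, and we write
$$L=\log(1/\epsilon).$$
Logarithms are natural, $\|\cdot\|$ is the 2-norm, and $\mathbf e$ is the vector of ones. Products, quotients and roots of vectors are componentwise.

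To describe the steps, fix $\kappa\ge1$. A *$\kappa$-trajectory* is a continuous curve $(x(\tau),y(\tau),s(\tau))$, $0\le\tau\le1$, of strictly feasible points that satisfy
$$\mu/\kappa\le x_js_j\le\kappa\mu\qquad\text{for every } j. \tag{1}$$
It has *$T$ arcs of degree $q$* if $[0,1]$ is divided into $T$ intervals, on each of which $x(\tau)$ is a polynomial of degree at most $q$. How the arcs are computed is left open. The definition covers methods working in the usual narrow neighborhoods, methods following weighted central paths with weights of bounded ratio, and their higher-order variants.

The predictor-corrector algorithm of Mizuno, Todd and Ye [5] needs $O(\sqrt m\,L)$ iterations. Lower bounds of order $m^{1/3}$ were given by Sonnevend, Stoer and Zhao [9] and, for long-step methods, by Todd and Ye [10]. By adding redundant constraints to Klee–Minty cubes, Deza, Nematollahi and Terlaky [3] reached $\sqrt m$ up to logarithmic factors. Mut and Terlaky [7] showed, for every $\delta>0$, that a predictor-corrector method can need $m^{1/2-\delta}$ iterations for a constant reduction of the gap. Allamigeon et al. [1] obtained exponentially many iterations, necessarily with exponentially large $L$. We know of no earlier linear programs that attain the product $\sqrt m\,L$ without loss.

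## 2 The Markov Decision Problem

An MDP with $n$ states and $k$ actions per state is the linear program with $m=nk$ and
$$A=[I-\theta P^1,\dots,I-\theta P^k],\qquad b=\mathbf e,$$
where the matrices $P^1,\dots,P^k$ are column stochastic and $0\le\theta<1$. We put
$$H=\frac1{1-\theta},\qquad h=\log H .$$

Ye [11] solved the two-action problem exactly in $O(n^{1.5}(h+\log n))$ iterations, by alternating runs of the predictor-corrector algorithm with the elimination of actions. Later exact methods include policy iteration [12], the algorithms of Graur, Sidford and Tu [4], and a recently announced strongly polynomial algorithm for general LP [15].

The length of the whole central path is now measured by the straight line complexity of Allamigeon et al. [2], which can be exponential for MDPs when the discount is unrestricted [14]. That measure uses a one-sided neighborhood, and it does not determine the cost of a prescribed reduction of the gap under (1).

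The analysis in [11] charges every run of the predictor-corrector algorithm at the general rate of $\sqrt n$ iterations per unit of $L$. We ask whether an MDP can force this rate, and for how long it can sustain it.

The answer is that the rate can be forced already at $\theta=\frac12$, and that it can be sustained for a time of order $h$. Beyond that, the worst case grows only like $\sqrt L$. The following table compares iteration counts, without constant factors, for $k=2$, $\theta\ge\frac12$ and $1\le L\le n$.

| General LP bound [5] | Exact solution [11] | New upper bound | New lower bound |
|---|---|---|---|
| $\sqrt n\,L$ | $n^{1.5}(h+\log n)$ | $\sqrt{nL\min\{L,h\}}$ | $\sqrt{nL\min\{L,h\}}$ |

The upper bound (Theorem 1) is for the unmodified algorithm of [5]. The lower bound (Theorem 2) is for all $\kappa$-trajectories, provided that $L$ exceeds a constant depending on $\kappa$. It concerns path following only, as our examples are easy to solve by other means. We do not determine the order of growth for $L>n$.

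## 3 LP Lemmas and the Predictor-Corrector Algorithm

The first two subsections apply to any LP with strictly feasible points. They bound the number of iterations by an integral along the central path. This approach is due to Sonnevend, Stoer and Zhao [9, 13], and residuals like ours are used by Monteiro and Tsuchiya [6]. We prove the version that we need.

### 3.1 The central path and its residual

Let $(\bar x(t),\bar y(t),\bar s(t))$ be the feasible point with $\bar x\bar s=\exp(-t)\,\mathbf e$. With dots denoting derivatives in $t$, put
$$u=-\dot{\bar x}/\bar x,\qquad v=-\dot{\bar s}/\bar s .$$
Then $u+v=\mathbf e$. All derivatives of $\bar x$ lie in the null space of $A$, and all derivatives of $\bar s$ lie in the range of $A^T$. In particular $u^Tv=0$.

For an index set $B$, let $r^B_j=u_j$ for $j\in B$ and $r^B_j=v_j$ otherwise. Define the *residual*
$$R(t)=\min_B\|r^B(t)\| ,$$
which is the distance from $u(t)$ to $\{0,1\}^m$.

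**Lemma 1** *For every $B$ we have $\|r^B\|^2=\mathbf e^Tr^B$. Moreover $R\le\sqrt m$, and $1/(1+R(t))$ is a 1-Lipschitz function of $t$.*

PROOF. We have $uv=r^B(\mathbf e-r^B)$, so the first claim follows from $u^Tv=0$. The second follows from $\|u\|^2+\|v\|^2=m$.

Differentiating once more gives
$$\ddot{\bar x}+\dot{\bar x}=-\bar x\,(\dot u+uv),\qquad \ddot{\bar s}+\dot{\bar s}=\bar s\,(\dot u-uv).$$
These two vectors are orthogonal, so $\|\dot u\|=\|uv\|\le R+R^2$. The function $R$ is locally Lipschitz, with $|\dot R|\le\|\dot u\|$ almost everywhere. Hence the derivative of $1/(1+R)$ is at most 1 in absolute value. ∎

### 3.2 The predictor-corrector algorithm

Let $\mathcal N(\eta)$ be the set of strictly feasible points with $\|xs/\mu-\mathbf e\|\le\eta$. An iteration starts in $\mathcal N(\frac14)$ and solves
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\,\Delta x+x\,\Delta s=-xs .$$
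The predictor takes the longest step $\alpha\le1$ in this direction whose segment stays in $\mathcal N(\frac12)$. This multiplies $\mu$ by $1-\alpha$, and $\alpha=1$ ends the algorithm at an optimal solution.

The corrector is one Newton step toward the central point with the new $\mu$. By [5], it preserves $\mu$, its segment stays in $\mathcal N(\frac12)$, and it ends in $\mathcal N(\frac14)$. The algorithm thus traces a 2-trajectory with two arcs of degree 1 per iteration.

**Lemma 2** *At a point of $\mathcal N(\frac14)$ with $\mu=\exp(-t)$, the predictor step satisfies*
$$\alpha\ge\frac1{16(1+R(t))}.$$

PROOF. Put $w=xs/\mu$, $\xi=x/\bar x(t)$ and $\sigma=s/\bar s(t)$. Then $\xi\sigma=w$ and $\mathbf e^Tw=m$. From $(x-\bar x)^T(s-\bar s)=0$ we obtain $\mathbf e^T(\xi+\sigma)=2m$, and therefore
$$\|\sqrt\xi-\sqrt\sigma\|=\|\sqrt w-\mathbf e\|<0.14 .$$
It follows that $\sqrt{\xi_j}\le w_j^{1/4}+0.14\le1.2$. We also have
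$$\xi-\mathbf e=\sqrt\xi\,(\sqrt\xi-\sqrt\sigma)+(\sqrt w-\mathbf e),$$
and the same reasoning applies to $\sigma$. Hence
$$\|\xi-\mathbf e\|\le\tfrac13,\qquad\|\sigma-\mathbf e\|\le\tfrac13 .$$

Let $\hat u=-\Delta x/x$ and $\hat v=-\Delta s/s$, so that $\hat u+\hat v=\mathbf e$. Choose $B$ attaining $R=R(t)$ and write $r=r^B$. Let $\hat r$ equal $\hat u$ on $B$ and $\hat v$ elsewhere. Since $\Delta x-\dot{\bar x}$ is orthogonal to $\Delta s-\dot{\bar s}$, we have $(\xi\hat u-u)^T(\sigma\hat v-v)=0$. This can be written as
$$(\xi\hat r-r)^T(\sigma\hat r-r)=\sum_{j\in B}(\xi_j\hat r_j-r_j)(\sigma_j-1)+\sum_{j\notin B}(\sigma_j\hat r_j-r_j)(\xi_j-1).$$
The left side is at least $\frac34\|\hat r\|^2-\frac83R\|\hat r\|$. The right side is at most $\frac12(\frac43\|\hat r\|+R)$. If $\|\hat r\|\ge1$, division by $\|\hat r\|$ gives $\frac34\|\hat r\|\le\frac{19}6R+\frac23$. In every case $\|\hat r\|\le5R+1$, and so
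$$\|w\hat u\hat v\|\le\tfrac54\|\hat r\|(1+\|\hat r\|)\le32(1+R)^2 .$$

After a step $\alpha$, the products divided by their mean equal
$$w+\frac{\alpha^2}{1-\alpha}\,w\hat u\hat v .$$
For $\alpha\le1/(16(1+R))$ the second term has norm less than $\frac14$. The products then stay positive, so by continuity the whole segment lies in $\mathcal N(\frac12)$. ∎

**Lemma 3** *Starting with $\mu=\exp(-t_0)$, the algorithm reduces $\mu$ by the factor $\epsilon$ in at most*
$$1+17\int_{t_0}^{t_0+L}(1+R(t))\,dt$$
*iterations.*

PROOF. Consider an iteration that starts at time $t$, and let $\delta=1/(16(1+R(t)))$. By Lemma 2 it advances the time by $-\log(1-\alpha)\ge\delta$. By Lemma 1 we have $1/(1+R)\le17\delta$ on $[t,t+\delta]$. The integral of $1+R$ over the iteration is thus at least $1/17$. Every iteration except the last ends before $t_0+L$. ∎

### 3.3 Properties of the Markov decision problem

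The *occupancy* $z_i$ of a state $i$ is the sum of the variables $x_j$ of its actions. We use the following standard facts (see [11, Lemma 2] and its proof).

- The MDP has strictly feasible points.
- Every feasible $x$ has $z\ge\mathbf e$ and $\mathbf e^Tx=nH$.
- If $J$ is a policy, that is, a choice of one action per state, then $A_J^{-T}$ is nonnegative and its row sums equal $H$.
- For the optimal dual solution $(y^*,s^*)$, some policy $J$ has $s^*_J=0$.

The next lemma bounds the central slacks with no dependence on $n$.

**Lemma 4** *With $\mu=\exp(-t)$, we have $|\bar s_j(t)-s_j^*|\le kH\mu$ for every action $j$.*

PROOF. For every policy $J$,
$$y^*-\bar y=A_J^{-T}(\bar s_J-s^*_J).$$
Choosing $J$ with $s^*_J=0$ shows that $y^*-\bar y\ge0$.

Next choose at each state an action with $\bar x_j\ge1/k$. For this policy $\bar s_J\le k\mu\,\mathbf e$, so $y^*-\bar y\le kH\mu\,\mathbf e$.

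Finally, $\bar s_j-s_j^*$ is one entry of $y^*-\bar y$ minus $\theta$ times an average of its entries. Both terms lie in $[0,kH\mu]$. ∎

## 4 Complexity to Reduce the Gap

Nesterov and Nemirovski [8] bound the length of a primal central path by applying the Cauchy–Schwarz inequality to the change in the barrier. The barrier has an unbounded range, so we modify their argument. Each action is charged to $\log\bar x_j$ until its slack has nearly settled, and to $\log\bar s_j$ afterwards.

**Lemma 5** *For every MDP and all $t_0<t_1$,*
$$\int_{t_0}^{t_1}R(t)^2\,dt\le m\log(12H^2).$$

PROOF. Let $B(t)=\{j:\ s_j^*<2kH\exp(-t)\}$. By Lemma 1,
$$R(t)^2\le\sum_{j\in B(t)}u_j(t)+\sum_{j\notin B(t)}v_j(t).$$
A fixed $j$ belongs to $B(t)$ on an initial part of $[t_0,t_1]$, which may be empty or the whole interval.

On that part, Lemma 4 gives $\bar s_j\le3kH\mu$, that is, $\bar x_j\ge1/(3kH)$. Since $u_j=-\frac d{dt}\log\bar x_j$, the integral of $u_j$ over that part is at most $\log(1+3kH\bar x_j(t_0))$.

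On the remaining part, Lemma 4 gives $s_j^*/2\le\bar s_j\le3s_j^*/2$. The integral of $v_j=-\frac d{dt}\log\bar s_j$ there is at most $\log3$.

The mean entry of $\bar x(t_0)$ is $H/k$. Summing over $j$ and using the concavity of the logarithm, we obtain
$$\int_{t_0}^{t_1}R^2\,dt\le m\log(1+3H^2)+m\log3\le m\log(12H^2).\qquad∎$$

By the Cauchy–Schwarz inequality, the integral of $R$ over an interval of length $L$ is at most $\sqrt{mL\log(12H^2)}$. By Lemma 1 it is also at most $\sqrt m\,L$. Lemma 3 now gives:

**Theorem 1** *Consider an MDP with $n$ states, $k$ actions per state, arbitrary real costs and $0\le\theta<1$. From any point of $\mathcal N(\frac14)$, the predictor-corrector algorithm reduces the gap by the factor $\epsilon=\exp(-L)$ in at most*
$$1+17L+17\sqrt{nk\,L\,\min\{L,\ 2h+\log12\}}$$
*iterations.*

## 5 An MDP Whose Central Path Turns Often

From here on $k=2$ and $\theta\ge\frac12$. We fix $\kappa\ge1$ and put $\rho=\lceil100\kappa^2\rceil$. No attempt is made to optimize the constants.

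The construction has two large *pools* of states. The barrier rewards flow into a pool, and the reward per unit of flow is inversely proportional to the pool's occupancy. A sequence of *drivers* feeds the two pools alternately. As $\mu$ decreases the drivers shut off one at a time, so the ratio of the two rewards swings back and forth. Each swing reverses a long row of *switches*, one after another.

The pools play the part of the redundant constraints in [3], and two quantities that decrease alternately also appear in [1]. We avoid the losses of the earlier examples because all switches share the same two pools, and all swings reuse the same switches.

### 5.1 Construction of a block

A *block* depends on a number $0<\lambda\le1$ and on integers $D$ and $N$ with
$$D\ge2,\qquad\rho^{3(D-2)}\le H,\qquad N\ge\max\{D,4\rho^2\}. \tag{2}$$
Put $K=\lfloor\sqrt N/(2\rho)\rfloor$, so that $1\le K\le N$. A transition to a set of states means a transition to a uniformly chosen member of it.

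The following states are *plain*: each has two identical actions of cost zero.

| Plain states | Number | Transition |
|---|---|---|
| feeders | $\rho^{10}N$ | to the hub |
| hub | 1 | to driver $\ell$ with probability $\rho^{-3\ell}$ $(1\le\ell\le D)$, otherwise to $a$ |
| $a$ | 1 | to $a'$ |
| $a'$ | 1 | to the hub |
| pools $Q_1,Q_2$ | $N$ each | to the hub |

There are $K$ *switches*. Switch $i$ has two actions of cost zero:

- Action 1 moves to $Q_1$ with probability $\beta_i=(K+i)/(2K)$, and otherwise to $a'$.
- Action 2 moves to $Q_2$.

There are $D$ *drivers*. The *own pool* of driver $\ell$ is $Q_1$ for odd $\ell$ and $Q_2$ for even $\ell$. Its actions are:

- *On*, of cost $c_\ell=\lambda\rho^{-4\ell-5}$. It moves to the own pool with probability $1-2/\rho$, to the other pool with probability $1/\rho$, and to the switches with probability $1/\rho$.
- *Off*, of cost zero. It moves to $a$ with probability $1/\rho$, and otherwise to $a'$.

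The block has at most $2\rho^{10}N$ states. In the rest of this section it is part of an MDP with no transitions between the block and the other states, and $(x,y,s)$ is any strictly feasible point satisfying (1).

Let $f_\ell$ be the variable of the action *on* of driver $\ell$. Define
$$W=\rho^{10}NH,\qquad U=\sum_{\ell=1}^Df_\ell,\qquad\zeta=1+U/N,\qquad p=\mu/\zeta .$$
By (2),
$$\rho^{-3D}W\ge\rho^4N. \tag{3}$$
All switches have the same occupancy $Z=1+\theta U/(\rho K)$. For $g=1,2$, all states of $Q_g$ have the same occupancy, which we call $\zeta_g$. The reward of the pool $Q_g$ is
$$\pi_g=y_{a'}-\frac1N\sum_{i\in Q_g}y_i .$$

### 5.2 Estimates near the central path

**Lemma 6** *The block has the following properties:*

1. *The occupancy of driver $\ell$ lies between $\rho^{-3\ell}W/16$ and $3\rho^{-3\ell}W$. Moreover $\zeta<\rho^8H$.*
2. *For $g=1,2$,*
$$\frac p{2\kappa}\le\frac{\mu}{\kappa\zeta_g}\le\pi_g\le\frac{2\kappa\mu}{\zeta_g}\le4\kappa\rho\,p .$$
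3. *The slacks of switch $i$ satisfy $s_{i,1}-s_{i,2}=\theta(\pi_2-\beta_i\pi_1)$.*
4. *The slacks of driver $\ell$ satisfy $s_{\ell,\rm on}-s_{\ell,\rm off}=c_\ell-G_\ell$, where $p/\rho\le G_\ell\le\rho^2p$.*

PROOF. Start one unit of mass at every state, and at state $i$ choose action $j$ with probability $x_j/z_i$. The occupancies are then the expected discounted numbers of visits.

Mass from a feeder reaches the hub after one step and returns to it at least every four steps. It contributes at least $\theta/(1-\theta^4)\ge H/8$ to the occupancy of the hub. The occupancies in the block sum to at most $2W$. Therefore
$$W/8\le z_{\rm hub}\le2W,\qquad z_a\ge W/32,\qquad z_{a'}\ge W/64 .$$
Driver $\ell$ has occupancy $1+\theta\rho^{-3\ell}z_{\rm hub}$, which lies in the stated range by (3). Summing over the drivers gives
$$N\zeta=N+U\le5W\rho^{-3}. \tag{4}$$
Hence $\zeta\le5\rho^7H<\rho^8H$, which proves part 1.

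At a plain state $i$ the two slacks have a common value $s_i$, and (1) gives
$$2\mu/\kappa\le z_is_i\le2\kappa\mu. \tag{5}$$
From (4) and (5),
$$\max\{s_a,s_{a'}\}\le128\kappa\mu/W\le640\kappa\rho^{-3}p\le p/(4\kappa). \tag{6}$$

Before discounting, a pool receives between $U/\rho$ and $(1-2/\rho)U$ from the drivers, and at most $KZ\le K+U/\rho$ from the switches. Consequently
$$\zeta/(2\rho)\le\zeta_g\le2\zeta,\qquad\text{and also}\qquad Z\ge\zeta/(2\rho). \tag{7}$$
The pool states and $a'$ all move to the hub, so $\pi_g$ is the mean slack in $Q_g$ minus $s_{a'}$. Part 2 follows from (5), (6) and (7).

The dual equations at switch $i$ and at $a$ give
$$y_a-y_i=s_{i,1}+\theta\beta_i\pi_1-s_a=s_{i,2}+\theta\pi_2-s_a ,$$
which proves part 3. The last expression is nonnegative, by part 2 and (6). One action of the switch has a variable of at least $Z/2$, and hence a slack of at most $2\kappa\mu/Z\le4\kappa\rho p$. Using the expression belonging to that action, we find
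$$0\le y_a-y_i\le8\kappa\rho\,p .$$

Finally, the dual equations at driver $\ell$ give the identity in part 4 with
$$G_\ell=\theta\left[\Big(1-\frac2\rho\Big)\pi_{\rm own}+\frac1\rho\,\pi_{\rm other}+\frac1{\rho K}\sum_{\text{switches } i}(y_a-y_i)\right].$$
The bounds above yield $p/(5\kappa)\le G_\ell\le8\kappa\rho p$, which implies part 4. ∎

### 5.3 The drivers swing the ratio of the rewards

Define the ratio $\chi=\pi_2/\pi_1$ and the decreasing levels
$$p_\ell=\rho\,c_\ell=\lambda\rho^{-4\ell-4},\qquad\ell=1,\dots,D .$$

**Lemma 7**

1. *If $\mu\ge\lambda H$, then $p>p_1$.*
2. *If $p\ge p_D$, then $U\ge3\rho^3N$ and $\mu>\lambda H\rho^{-7D}$.*
3. *If $p=p_\ell$, then $\chi>3$ when $\ell$ is odd, and $\chi<\frac13$ when $\ell$ is even.*

PROOF. Part 1 follows from $\zeta<\rho^8H$.

Suppose that $p\ge p_\ell$. Then $G_\ell\ge c_\ell$, so $s_{\ell,\rm on}\le s_{\ell,\rm off}$. By (1), the action *on* carries at least the fraction $1/(1+\kappa^2)$ of the driver's occupancy. Thus
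$$f_\ell\ge\frac{\rho^{-3\ell}W}{32\kappa^2}\ge3\rho^{-3\ell-1}W. \tag{8}$$
For $\ell=D$, this and (3) give $U\ge3\rho^3N$. We also get $\mu\ge p_DU/N\ge3\lambda H\rho^{5-7D}$. This proves part 2.

Now let $p=p_\ell$. For an earlier driver $\ell'<\ell$ we have
$$c_{\ell'}=\rho^{4(\ell-\ell')-1}p\ge2G_{\ell'} .$$
Its action *on* has a slack of at least $c_{\ell'}/2$, so $f_{\ell'}\le2\kappa\zeta\rho^{1-4(\ell-\ell')}$. Since $\zeta\le2U$ by part 2, the earlier drivers together contribute at most $4\kappa\zeta\rho^{-3}\le2U\rho^{-2}$ to $U$.

By Lemma 6(1) and (8), the later drivers contribute at most $6\rho^{-3\ell-3}W\le2U\rho^{-2}$. Hence $U-f_\ell\le U/\rho$. The pool occupancies therefore satisfy
$$\zeta_{\rm own}\ge\frac{\theta(1-2/\rho)f_\ell}N\ge\frac U{4N}$$
and
$$\zeta_{\rm other}\le1+\frac{f_\ell/\rho+(U-f_\ell)+K+U/\rho}N\le2+\frac{3U}{\rho N}\le\frac{4U}{\rho N}.$$
By Lemma 6(2),
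$$\frac{\pi_{\rm other}}{\pi_{\rm own}}\ge\frac{\zeta_{\rm own}}{2\kappa^2\zeta_{\rm other}}\ge\frac{\rho}{32\kappa^2}>3 .\qquad∎$$

### 5.4 The switches reverse one at a time

Since $Z$ is a linear function of $x$, the expression
$$\Phi(x)=\sum_{i=1}^K(-1)^{i-1}\left(3x_{i,2}^2Z-2x_{i,2}^3\right)-\frac{Z^3}2$$
is a cubic polynomial in $x$. Here $x_{i,2}$ is the variable of action 2 at switch $i$. The sign of $\Phi$ records the parity of the number of switches that prefer action 2. A linear test function would lose a logarithm, because the errors of the individual switches form a harmonic series. The cubic squares these errors.

Define
$$\chi_g=\frac{K+g+1/2}{2K}\in\left(\tfrac13,3\right),\qquad g=0,\dots,K .$$

**Lemma 8** *If $U\ge N$ and $\chi=\chi_g$, then $\Phi(x)>0$ for odd $g$ and $\Phi(x)<0$ for even $g$.*

PROOF. Write $o_i=2(g-i)+1$. By Lemma 6(3),
$$s_{i,1}-s_{i,2}=\theta\pi_1o_i/(4K).$$
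So action 1 has the larger slack for $i\le g$, and action 2 has the larger slack for $i>g$. That slack is at least $\pi_1|o_i|/(8K)$.

Since $U\ge N$, Lemma 6(2) gives $\pi_1\ge\mu N/(4\kappa U)$. Also $Z\ge U/(2\rho K)$. By (1), the action with the larger slack carries a fraction of $Z$ of at most
$$\frac{8K\kappa\mu}{Z\pi_1|o_i|}\le\frac{64\kappa^2\rho K^2}{N|o_i|}\le\frac{16\kappa^2}{\rho|o_i|}\le\frac1{5|o_i|}.$$

Let $\psi(f)=3f^2-2f^3$. On $[0,1]$ it satisfies $0\le\psi(f)\le3f^2$ and $\psi(1-f)=1-\psi(f)$. Hence $\psi(x_{i,2}/Z)$ is within $3/(25o_i^2)$ of 1 for $i\le g$, and within the same distance of 0 for $i>g$.

The $o_i$ are distinct odd integers, so $\sum_io_i^{-2}<\frac52$. It follows that $\Phi(x)/Z^3$ is within $0.3$ of
$$\sum_{i=1}^g(-1)^{i-1}-\frac12 .$$
This number is $\frac12$ for odd $g$ and $-\frac12$ for even $g$. ∎

## 6 Complexity to Follow the Path

Consider a $\kappa$-trajectory that starts with $\mu\ge\lambda H$ and ends with $\mu\le\lambda H\rho^{-7D}$. By Lemma 7, the continuous function $p$ starts above $p_1$ and ends below $p_D$. Let $\tau_\ell$ be the first time at which $p=p_\ell$, so that $\tau_1<\dots<\tau_D$. We call $(\tau_1,\tau_D)$ the *window* of the block. A *breakpoint* is a time at which two consecutive arcs meet.

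**Lemma 9** *If the trajectory has arcs of degree $q$, then the window contains at least $K(D-1)/(3q)-1$ breakpoints.*

PROOF. Up to time $\tau_D$ we have $p\ge p_D$, and hence $U\ge N$. By Lemma 7(3), between $\tau_\ell$ and $\tau_{\ell+1}$ the continuous function $\chi$ crosses the whole interval $[\frac13,3]$. Its first visits to $\chi_0,\dots,\chi_K$ after $\tau_\ell$ occur in this order or in the reverse order. By Lemma 8, $\Phi$ has alternating signs at these times.

The window therefore contains $K(D-1)$ disjoint open intervals, each with $\Phi$ nonzero and of opposite signs at its ends. Take the first zero of $\Phi(x(\tau))$ in each of them. On the arc immediately to the left of such a zero, $\Phi(x(\tau))$ is a nonzero polynomial of degree at most $3q$. One arc thus accounts for at most $3q$ of these zeros, and at least $K(D-1)/(3q)$ arcs overlap the window. ∎

One block can sustain the full rate only while $D=O(h)$. For larger $L$ we divide the states among several blocks whose costs lie on successive scales.

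**Theorem 2** *Let $\kappa\ge1$, $\rho=\lceil100\kappa^2\rceil$ and $C=288\rho^{12}$. Let $\frac12\le\theta<1$, let $q\ge1$ be an integer, and suppose that*
$$28\log\rho\le L\le\frac n{Cq^2}.$$
*Then there is an MDP with $n$ states, two actions per state, discount factor $\theta$ and costs in $[0,1]$ that has the following property. Every $\kappa$-trajectory with arcs of degree $q$ that leads from $\mu\ge H$ to $\mu\le H\exp(-L)$ has at least*
$$\frac1{Cq}\sqrt{nL\min\{L,h\}}$$
*arcs.*

PROOF. Put $\Lambda=\min\{L,h\}$ and
$$D=2+\left\lfloor\frac{\Lambda}{14\log\rho}\right\rfloor,\qquad M=\left\lfloor\frac L{7D\log\rho}\right\rfloor,\qquad N=\left\lfloor\frac n{2\rho^{10}M}\right\rfloor .$$
We have $7D\log\rho\le14\log\rho+L/2\le L$, so $M\ge1$. Consequently
$$D\ge\frac\Lambda{14\log\rho},\qquad DM\ge\frac L{14\log\rho}. \tag{9}$$
Also $n/M\ge nD/L\ge Cq^2D$, so $N\ge144\rho^2q^2D$. Since $\rho^{3(D-2)}\le\exp(\Lambda)\le H$, the conditions (2) hold, and $K\ge6q$.

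Take $M$ disjoint blocks with these values of $D$ and $N$, and give block $\nu$ the scale $\lambda_\nu=\rho^{-7D(\nu-1)}$. Add plain absorbing states until there are $n$ states. Because $7DM\log\rho\le L$, the trajectory has a window for every block.

When the window of block $\nu+1$ opens, Lemma 7(1) gives
$$\mu<\lambda_{\nu+1}H=\lambda_\nu H\rho^{-7D}.$$
By Lemma 7(2), the window of block $\nu$ has closed by then. Hence the windows are disjoint.

By Lemma 9 and $K\ge6q$, each window contains at least $KD/(12q)$ breakpoints. Moreover
$$K\ge\frac{\sqrt N}{4\rho}\ge\frac{\sqrt{n/M}}{8\rho^6}.$$
Using (9), the number of arcs is at least
$$\frac{MKD}{12q}\ge\frac{\sqrt{n\cdot D\cdot DM}}{96\rho^6q}\ge\frac{\sqrt{nL\Lambda}}{1344\,q\,\rho^6\log\rho}\ge\frac{\sqrt{nL\Lambda}}{Cq}.\qquad∎$$

The starting level $\mu=H$ is the natural one for costs in $[0,1]$, since every feasible $x$ then costs at most $nH$. For fixed $\kappa$, the costs and transition probabilities of the example are rational numbers of $O(L+\log n)$ bits each.

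The upper inequality in (1) cannot be dropped from Theorem 2. To see this, start at a central point of any LP and move halfway toward an optimal pair. At step $\alpha$ the products are at least $(1-\alpha)^2\mu$ and their mean is $(1-\alpha)\mu$. Then move from the point $(x,y,s)$ so reached to the central point with the same gap $\mu'$. At step $\alpha$ the products are at least $((1-\alpha)\sqrt{x_js_j}+\alpha\sqrt{\mu'})^2$. Thus $O(1+L)$ segments always suffice if the products need only stay above half of their mean.

It remains to combine the two theorems. Let $T(n,\theta,L)$ be the largest number of predictor-corrector iterations needed to reduce the gap by the factor $\exp(-L)$. The maximum is over all two-action MDPs with $n$ states and discount factor $\theta$, and over all starting points in $\mathcal N(\frac14)$.

**Corollary 1** *For $\frac12\le\theta<1$ and $1\le L\le n$,*
$$T(n,\theta,L)=\Theta\left(\sqrt{nL\min\left\{L,\ \log\tfrac1{1-\theta}\right\}}\right),$$
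*with absolute constants. In this range, the order is $\sqrt{nL}$ for fixed $\theta$, and it is $\sqrt n\,L$ whenever $\theta\ge1-\exp(-L)$.*

PROOF. The upper bound follows from Theorem 1, since $h\ge\log2$ and $L\le\sqrt{nL}$.

For the lower bound take $\kappa=2$ and $q=1$, so that $\rho=400$ and $28\log\rho<168$. If $n<168C$, the claimed order is bounded by a constant, and at least one iteration is needed. So let $n\ge168C$.

For $L\ge168$, apply Theorem 2 with $\min\{L,n/C\}$ in place of $L$. This number is at least $L/C$. Start the algorithm at the central point with $\mu=H$. It traces a 2-trajectory with two segments per iteration, and the bound follows.

For $1\le L<168$, note that every iterate is itself an admissible starting point. Hence
$$T(n,\theta,L)\ge T(n,\theta,1)\ge T(n,\theta,168)/168=\Omega(\sqrt n).\qquad∎$$
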